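\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,indentfirst,latexsym}
\def\tr{{\rm Tr}\,}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\FI{{\cal I}}
\def\ad{{\rm ad}}
\def\qed{\hfill$\Box$\medskip}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Stable limits and the exact asymptotic risk\\
of quantum estimation for non-differentiable models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a smooth one-parameter quantum model, the optimal Mean Square Error (MSE)
is given asymptotically by the SLD Fisher information, and it is reached by
measuring the samples one at a time. We find what replaces these two facts
without smoothness. For a model of constant finite rank we assume only that two
difference quantities have scaling limits. At almost every such point, the
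model determines a stable density $f$ of index $0<\alpha\le2$, and the local
asymptotic minimax MSE is exactly one quarter of the classical Fisher
information of $f$. If $\alpha<2$, the model is asymptotically equivalent to a
pure state model, however mixed its states are. Adaptive measurements on single
samples are optimal if and only if $\alpha=2$. For $\alpha<2$, even adaptive
measurements on $o(n)$ of the $n$ samples at a time lose in the leading
constant. For shift models of arbitrary rank, we give a necessary and
sufficient condition for the same constant to be achievable.
\end{abstract}

\section{Introduction}

Estimating one real parameter from $n$ copies of a state is the best understood
problem of quantum statistics. If the model is smooth, the optimal MSE is
asymptotically $1/(nJ^S_\theta)$, where $J^S_\theta$ is the Fisher information
of the Symmetric Logarithmic Derivative (SLD). Moreover, an adaptive sequence
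of measurements on single samples is as good as any collective measurement
(\cite{helstrom,selected,gillmassar}).

Much less is known without smoothness, although simple models lack it. For
example, the emission time of a photon with a Lorentzian line has
$J^S_\theta=\infty$. Tsuda and Matsumoto \cite{tm} began the general theory by
using differences in place of derivatives. They obtained asymptotic lower
bounds at a general rate $c_n$ from the Right Logarithmic Derivative, and asked
for an asymptotic theory of SLD type. Further lower bounds were found in
\cite{tsang,lutsang,ych}, but their known achievability results concern the
case of finite information. Local asymptotic normality (\cite{gj,kg,fy}) does
not apply either.

The closest earlier work is Holevo's \cite{holevo}. For a shifted pure state,
he expressed the variance of the best covariant estimator by the Fisher
information of the distribution of the generator. He also solved one irregular
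example, the rectangular wave function, where a Cauchy law appears and the
optimal measurement beats position measurement by a factor of four. That
comparison does not cover adaptive measurements, which remove the advantage of
collective measurements in smooth models.

The aim of this paper is an achievable asymptotic theory for non-differentiable
models, with no assumption of symmetry or purity. For models of constant finite
rank we classify the local limits which can occur on a set of positive measure,
and compute the exact risk. We then prove that collective measurements are
necessary for every limit other than the normal one. Thus the equivalence of
collective and adaptive measurements for a scalar parameter fails without
smoothness, even for pure states.

Section \ref{sec:pre} contains the preliminaries. The theorems are stated in
Section \ref{sec:new}, applied to examples in Section \ref{sec:example}, and
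proved in Section \ref{sec:proof}. Section \ref{sec:discuss} describes what
remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Classical estimation theory}

Classical location families with jumps or cusps have limits built from Poisson
processes or fractional Brownian motion, and their risks are rarely explicit
(\cite{ih}). We borrow two general principles. Local limits are translation
invariant at almost every point (Le Cam \cite{lecam}), and limits of i.i.d.\
models are scale invariant (Strasser \cite{strasser}). Falconer
\cite{falconer} proved similar facts for tangent fields of random processes.

\subsection{Quantum estimation theory}

Let $\cal H$ be a separable Hilbert space and $\Theta$ an open interval. A
model $\{\rho_\theta;\theta\in\Theta\}$ is a family of density operators on
$\cal H$ which is continuous in trace norm. We write
$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity. An estimator is a
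real valued POVM $M$ on ${\cal H}^{\otimes n}$, and its MSE is
\[
V_\theta(M)=\int(\hat\theta-\theta)^2\,
\tr\rho_\theta^{\otimes n}M(d\hat\theta).
\]
Fix a sequence $c_n\to\infty$. For a given $\theta$, put
$\rho_{n,h}=\rho_{\theta+h/c_n}$.

\begin{definition}\rm
The lower local asymptotic minimax risk at $\theta$ is
\[
\underline R=\lim_{K\to\infty}\liminf_{n\to\infty}\,
\inf_M\sup_{|h|\le K}c_n^2\,V_{\theta+h/c_n}(M).
\]
The upper risk $\overline R$ is defined with $\limsup$. We write $R$ when the
two agree.
\end{definition}

No unbiasedness is imposed. Next, fix any integers $m_n\ge1$ with $m_n=o(n)$.

\begin{definition}\rm
An estimator is {\it adaptive} if it measures the samples successively in
groups of at most $m_n$, uses each sample at most once, and keeps only
classical data between groups. The size of a group and its POVM may depend on
earlier outcomes and on random numbers. The risks within this class are denoted
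by $\underline R^\ad$, $\overline R^\ad$ and $R^\ad$.
\end{definition}

The usual adaptive schemes have $m_n=1$. For a smooth model and $c_n=\sqrt n$,
the facts quoted in the introduction say that $R=R^\ad=1/J^S_\theta$.

\subsection{Stable laws}

Let $f$ be a stable density of index $\alpha\in(0,2]$, with characteristic
function
\[
\phi(h)=\int e^{ihx}f(x)dx=e^{\eta(h)},\qquad
{\rm Re}\,\eta(h)=-\kappa|h|^\alpha .
\]
For $\alpha=2$, $f$ is normal with variance $2\kappa$. For $\alpha<2$, up to a
translation of $f$,
\[
\eta(h)=\int(e^{ihy}-1-ihy1_{|y|\le1})\nu(y)dy,\qquad
\nu(y)=\nu_\pm|y|^{-1-\alpha}\quad(\pm y>0).
\]
Let $f_t$ be the density with characteristic function $e^{t\eta}$, and put
$\gamma=\sqrt f$ and $\Omega=\{f>0\}$. We use the following standard facts
(\cite{feller,zolotarev,bcg}). In (F2)--(F4), $\alpha<2$.
\begin{itemize}
\item[(F1)] $f$ is smooth and bounded, and $\gamma\in H^1(\R)$. So the Fisher
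information $\FI(f)=\int f'^2/f=4\|\gamma'\|^2$ is finite. The set $\Omega$ is
a half line if $\alpha<1$ and $\nu_+\nu_-=0$. Otherwise $\Omega=\R$.
\item[(F2)] If $\nu_+>0$, then $f(x)\sim\nu(x)$ and $f'(x)/f(x)=O(1)$ as
$x\to+\infty$.
\item[(F3)] As $t\to0$, the finite measure $t^{-1}\min(1,y^2)f_t(y)dy$
converges weakly to $\min(1,y^2)\nu(y)dy$.
\item[(F4)] If $\Omega=(0,\infty)$, then
$\log f(x)\sim-Cx^{-\alpha/(1-\alpha)}$ as $x\downarrow0$, with $C>0$.
\end{itemize}

\begin{definition}\rm
The {\it stable model} of $f$ is the family of pure states
$\psi_h(x)=e^{ihx}\gamma(x)$, $h\in\R$, in $L^2(\R)$.
\end{definition}

These vectors span $L^2(\Omega)$, and
$\langle\psi_h,\psi_{h'}\rangle=\phi(h'-h)$.

\section{New theorems for non-differentiable models}\label{sec:new}

\subsection{Local limits without the smoothness assumptions}

In this subsection and the next, the rank of $\rho_\theta$ is a finite constant
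$r$. Let $\Pi_{n,h}$ be the support projection of $\rho_{n,h}$, and define
\begin{align*}
a_n(h,h')&=n\{1-F(\rho_{n,h},\rho_{n,h'})\},\\
b_n(u;h,h')&=n\,\tr\rho_{n,u}(I-\Pi_{n,h})(I-\Pi_{n,h'}).
\end{align*}
The first is a difference version of the SLD Fisher information. In a smooth
model with $c_n=\sqrt n$, it tends to $J^S_\theta(h-h')^2/8$. The second is
complex, and records the motion of the support together with its geometric
phase.

\begin{definition}\rm
We call $\theta$ a {\it convergence point} if $a_n$ and $b_n$ converge locally
uniformly to functions $a$ and $b$, with $a\not\equiv0$. It is
{\it homogeneous} if, in addition, $a$ and $b$ are unchanged when the same
number is added to all their arguments.
\end{definition}

Nothing is assumed about the form of $c_n$, $a$ or $b$.

\begin{theorem}\label{th:limit}
{\rm(i)} Lebesgue almost every convergence point is homogeneous.

{\rm(ii)} At a homogeneous point, $a(h,h')=\kappa|h-h'|^\alpha$ for some
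$\kappa>0$ and $0<\alpha\le2$. If $\alpha<2$, there is a stable density $f$
with these $\alpha$ and $\kappa$, unique up to translation, such that
\begin{equation}\label{eq:b}
b(0;h,h')=\int(e^{-ihy}-1)(e^{ih'y}-1)\nu(y)dy .
\end{equation}

{\rm(iii)} If $\alpha<2$, the local model is asymptotically equivalent to the
stable model of $f$. That is, for every $K$ there are channels
$\Lambda_n,\Lambda_n'$ such that, uniformly in $|h|\le K$,
\[
\big\|\Lambda_n(\rho_{n,h}^{\otimes n})
-|\psi_h\rangle\langle\psi_h|\big\|_1\to0,\qquad
\big\|\Lambda_n'(|\psi_h\rangle\langle\psi_h|)
-\rho_{n,h}^{\otimes n}\big\|_1\to0 .
\]
\end{theorem}

If $\alpha=2$, we let $f$ be the normal density with variance $2\kappa$.

\subsection{The exact risk and the need for collective measurements}

\begin{theorem}\label{th:risk}
At every homogeneous point,
\[
R=\frac14\FI(f).
\]
\end{theorem}

\begin{theorem}\label{th:gap}
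At a homogeneous point with $\alpha=2$, we have $R^\ad=R$. At a homogeneous
point with $\alpha<2$, for every choice of $m_n=o(n)$,
\[
R<\underline R^\ad\le\overline R^\ad<\infty .
\]
\end{theorem}

\begin{remark}\rm
In a smooth model $\kappa=J^S_\theta/8$, and
$\FI(f)/4=1/(8\kappa)=1/J^S_\theta$. Thus Theorem \ref{th:risk} extends the
asymptotic SLD Cram\'er-Rao bound together with its achievability. By Theorem
\ref{th:gap}, adaptive estimators always reach the optimal rate, but they reach
the optimal constant only when $\alpha=2$.
\end{remark}

\subsection{Shift models of arbitrary rank}

Let $\rho=\sum_j\lambda_j|j\rangle\langle j|$ $(\lambda_j>0)$ be any state in
its spectral form, let $H$ be self-adjoint, and put
\[
\rho_\theta=e^{i\theta H}\rho e^{-i\theta H},\qquad
g(\theta)=\tr\rho e^{i\theta H},\qquad
A(\theta)=\tr\sqrt\rho\sqrt{\rho_\theta}.
\]
Let $\mu$ and $\mu_j$ be the distributions of $H$ in $\rho$ and in $|j\rangle$.
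Assume that $\mu$ is attracted to a stable density $f$ with $\alpha<2$. This
means that, for some $c_n$ and $\ell_n$, the law of
$\sum_{i\le n}(x_i-\ell_n)/c_n$ tends to $f$ when the $x_i$ are independent
with law $\mu$.

Fix a compact interval $\Theta_0$ of positive length on which the model is
injective. Let $V_n=\inf_M\sup_{\theta\in\Theta_0}V_\theta(M)$, and let
$V_n^\ad$ be the same for adaptive estimators. Here the estimator is given no
shrinking neighborhood of the true value.

\begin{theorem}\label{th:shift}
{\rm(i)} $\liminf c_n^2V_n\ge\FI(f)/4$ and $\liminf c_n^2V_n^\ad>\FI(f)/4$.

{\rm(ii)} $c_n^2V_n\to\FI(f)/4$ if and only if
\begin{equation}\label{eq:criterion}
1-A(\theta)\sim1-|g(\theta)|^2\qquad(\theta\to0).
\end{equation}

{\rm(iii)} Let $C_j=\sup_{y\ge0}\mu_j(|x|>y)/\mu(|x|>y)$. If
$\sum_j\lambda_jC_j<\infty$, then (\ref{eq:criterion}) holds. Since
$C_j\le1/\lambda_j$, it holds for every state of finite rank.
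\end{theorem}

\begin{remark}\rm
A purification of $\rho$ has the same $\mu$. So a state of finite rank is
asymptotically as informative as its purification. This is generally false when
$\mu$ has finite variance, for then $J^S_\theta$ can be strictly smaller than
four times that variance.
\end{remark}

\section{Examples}\label{sec:example}

\subsection{Wave functions with jumps}

Let $H$ generate the translations of $L^2(\R)$, and let
$\rho=\sum_jw_j|\varphi_j\rangle\langle\varphi_j|$ be a finite mixture. Suppose
that each $\varphi_j$ is of class $H^1$ apart from finitely many jumps, and
that
\[
\Delta=\sum_jw_j\sum_x|\varphi_j(x+)-\varphi_j(x-)|^2>0 .
\]
Integration by parts in the Fourier transform shows that both tails of $\mu$
beyond $\pm y$ are asymptotic to $\Delta/(2\pi y)$. Hence $c_n=n$, and $f$ is
the Cauchy density with $\kappa=\Delta/2$ and $\FI(f)=1/(2\kappa^2)$. Theorem
\ref{th:shift} gives
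\[
V_n\sim\frac1{2\Delta^2n^2},
\]
and no adaptive estimator reaches this value.

The rectangular wave function on $[-L,L]$ has $\Delta=1/L$, and we recover
Holevo's constant $L^2/2$. Next, consider the emission time of photons whose
wave packets are $\sqrt{\Gamma_j}\,e^{-\Gamma_jx/2-i\omega_jx}1_{x>0}$ with
probabilities $w_j$. Then $\Delta=\sum_jw_j\Gamma_j$, whatever the frequencies
$\omega_j$ are. The first detection time, corrected for its mean, has MSE
asymptotic to $1/(\Delta n)^2$, which is twice the optimum.

\subsection{A positive generator}

Let $\rho$ have finite rank, $H\ge0$, and $\mu(x>y)\sim\sqrt{2/(\pi y)}$. Then
$\alpha=1/2$, $c_n=n^2$, and $f(x)=(2\pi)^{-1/2}x^{-3/2}e^{-1/(2x)}$ for $x>0$.
This is the density of $Z^{-2}$ for a standard normal $Z$. So
$\FI(f)=\E(Z^4-3Z^2)^2/4=21/2$, and $V_n\sim21/(8n^4)$.

\section{Proofs}\label{sec:proof}

A purification of $\rho$ is a Hilbert-Schmidt operator $W$ from an auxiliary
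space to $\cal H$ with $WW^\dagger=\rho$. We regard it as a unit vector for
$\langle W,W'\rangle=\tr W^\dagger W'$, on which measurements act from the
left. Let $W_h$ be purifications of $\rho_{n,h}$, continuous in $h$, and put
$\Psi_h=W_h^{\otimes n}$. The index $n$ is suppressed. The proofs go through
the following two conditions.
\begin{itemize}
\item[(P1)] $n(\langle W_h,W_{h'}\rangle-1)\to\eta(h'-h)$ locally uniformly.
\item[(P2)] $\|\Psi_h^\dagger\Psi_{h'}-\phi(h'-h)\Psi_0^\dagger\Psi_0\|_1\to0$
for all $h,h'$.
\end{itemize}

\subsection{Proof of Theorem \ref{th:limit}}

{\bf Step 1 (homogeneity).}
The functions $a_n,b_n$ are jointly continuous in $\theta$ and their arguments.
So $a,b$ are continuous in their arguments, and the convergence points form a
Borel set. Let $\Theta_1$ be its intersection with a compact subinterval of
$\Theta$.

Fix rational arguments, and let $w_n(\theta)$ be the arctangent of $a_n$,
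${\rm Re}\,b_n$ or ${\rm Im}\,b_n$ at those arguments. Let $w$ be its limit on
$\Theta_1$. Adding a rational $u$ to all arguments changes $w_n(\theta)$ into
$w_n(\theta+u/c_n)$. Now $w_n1_{\Theta_1}\to w1_{\Theta_1}$ in $L^1$. By the
$L^1$ continuity of translations, applied to $w1_{\Theta_1}$ and
$1_{\Theta_1}$, we get $w_n(\cdot+u/c_n)\to w$ in measure on $\Theta_1$. Hence
the limits at the original and at the shifted arguments agree almost
everywhere. Countability and continuity give (i).

\smallskip\noindent
{\bf Step 2 (scaling).}
From now on $\theta$ is homogeneous. Write $a(h)=a(0,h)$, which is even, and
$G(h,h')=b(0;h,h')$. For an integer $m\ge1$ put $s_n=c_n/c_{mn}$. Then
$a_{mn}(h,h')=m\,a_n(s_nh,s_nh')$, and likewise for $b_n$. A subsequence with
$s_n\to0$ or $s_n\to\infty$ would give $a\equiv0$. Hence the closed
multiplicative group
\[
{\cal G}=\{(m,s)\in(0,\infty)^2;\ a=m\,a(s\,\cdot),\
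G=m\,G(s\,\cdot,s\,\cdot)\}
\]
contains elements with $m=2$ and with $m=3$.

Let $(m,s)\in\cal G$. If $s=1$, then $m=1$. If $s>1$, then
$m^ka(h)=a(s^{-k}h)\to0$, so $m<1$. Thus the subgroup $\log\cal G$ of $\R^2$
misses the open positive quadrant, and therefore lies in a line of negative
slope. It is the whole line, because $\log2/\log3$ is irrational. So there is
$\alpha>0$ with
\[
a(h)=\kappa|h|^\alpha,\qquad G(sh,sh')=s^\alpha G(h,h')\quad(s>0).
\]
The triangle inequality for the Bures distance $\sqrt{2(1-F)}$ gives
$\alpha\le2$.

\smallskip\noindent
{\bf Step 3 (increments).}
Take a purification $W_0:\mathbb C^r\to\cal H$ of $\rho_\theta$, so that
$\lambda=W_0^\dagger W_0>0$. For bounded $h$ and large $n$, put
\[
W_h=\rho_{n,h}W_0(W_0^\dagger\rho_{n,h}W_0)^{-1/2},\qquad
\xi_h=\sqrt n(W_h-W_0).
\]
Since the rank is $r$, $W_h$ purifies $\rho_{n,h}$. Also $W_0^\dagger W_h$ is
positive with trace $F(\rho_\theta,\rho_{n,h})$, so $\|\xi_h\|^2=2a_n(0,h)$ is
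bounded. All estimates below are locally uniform. We have
\begin{equation}\label{eq:WW}
W_h^\dagger W_{h'}=W_h^\dagger W_0+W_0^\dagger W_{h'}-\lambda
+\xi_h^\dagger\xi_{h'}/n .
\end{equation}
Write this matrix as $X+iY$ with $X,Y$ hermitian. Then $X\to\lambda$ and
$Y=O(1/n)$. By Schwarz's inequality,
\[
\tr X\le\|X+iY\|_1\le(\tr X)^{1/2}(\tr X+\tr YX^{-1}Y)^{1/2}
=\tr X+O(n^{-2}).
\]
Since $\|X+iY\|_1=F(\rho_{n,h},\rho_{n,h'})$, it follows that
\begin{equation}\label{eq:xi}
\|\xi_h-\xi_{h'}\|^2\to2\kappa|h-h'|^\alpha .
\end{equation}
The trace of (\ref{eq:WW}) gives
\begin{equation}\label{eq:overlap}
n(\langle W_h,W_{h'}\rangle-1)=\langle\xi_h,\xi_{h'}\rangle
-\tfrac12\|\xi_h\|^2-\tfrac12\|\xi_{h'}\|^2 .
\end{equation}
If $\alpha=2$, then (\ref{eq:xi}) implies $\xi_h-h\xi_1\to0$, and (P1) holds
with $\eta(h)=-\kappa h^2$.

Put $\xi_h^\parallel=\Pi_{n,0}\xi_h$ and $\xi_h^\perp=\xi_h-\xi_h^\parallel$.
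From $\Pi_{n,h}=W_h(W_h^\dagger W_h)^{-1}W_h^\dagger$ we see that
$\|\Pi_{n,h}-\Pi_{n,0}\|\to0$. Hence
\[
\sqrt n(I-\Pi_{n,h})W_u=(I-\Pi_{n,h})(\xi_u-\xi_h)
=\xi_u^\perp-\xi_h^\perp+o(1),
\]
and therefore
\begin{equation}\label{eq:bxi}
b_n(u;h,h')=\langle\xi_h^\perp-\xi_u^\perp,\
\xi_{h'}^\perp-\xi_u^\perp\rangle+o(1).
\end{equation}

\smallskip\noindent
{\bf Step 4 (the case $\alpha<2$).}
By (\ref{eq:xi}) and (\ref{eq:bxi}),
\[
\|\xi_h^\parallel-\xi_{h'}^\parallel\|^2\to\kappa'|h-h'|^\alpha,\qquad
\kappa'=2\kappa-G(1,1).
\]
The vectors $\xi_h^\parallel$ lie in a space of real dimension $2r^2$. So every
matrix $\kappa'(|h_i|^\alpha+|h_j|^\alpha-|h_i-h_j|^\alpha)_{i,j}$ has rank at
most $2r^2$. For $\alpha<2$, the covariance of fractional Brownian motion at
distinct non-zero times is strictly positive definite. Hence $\kappa'=0$, that
is, $\xi_h^\parallel\to0$.

By (\ref{eq:bxi}) and homogeneity, $G$ is the continuous covariance of a
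complex process with stationary increments. Kolmogorov's spectral theorem
(\cite{yaglom}) gives a unique representation
\[
G(h,h')=\int_{y\ne0}(e^{-ihy}-1)(e^{ih'y}-1)\nu(dy)+\sigma hh'
\]
with $\sigma\ge0$ and $\int\min(1,y^2)\nu(dy)<\infty$. Uniqueness and Step 2
force $\sigma=0$ and $\nu(dy)=\nu_\pm|y|^{-1-\alpha}dy$. Together with
$G(1,1)=2\kappa$, this proves (ii).

Now $\langle\xi_h,\xi_{h'}\rangle\to G(h,h')=\eta(h'-h)-\eta(-h)-\eta(h')$. So
(\ref{eq:overlap}) tends to
$\eta(h'-h)+i\,{\rm Im}\,\eta(h)-i\,{\rm Im}\,\eta(h')$. After multiplying
$W_h$ by $e^{i\,{\rm Im}\,\eta(h)/n}$, we obtain (P1).

Let $z=\langle W_h,W_{h'}\rangle$. By (\ref{eq:WW}) and $\xi_h^\parallel\to0$,
we have $W_h^\dagger W_{h'}=z\lambda+E$ with $\tr E=0$ and $E=o(n^{-1/2})$.
Apply the inequality $\|X\|_1\le\|X(\lambda^{\otimes n})^{-1/2}\|_2$ to get
\[
\|\Psi_h^\dagger\Psi_{h'}-z^n\lambda^{\otimes n}\|_1^2
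\le(|z|^2+\|E\lambda^{-1/2}\|_2^2)^n-|z|^{2n}\to0 .
\]
This is (P2). Part (iii) follows from the next lemma.\qed

\begin{lemma}\label{lem:channel}
Under {\rm(P1)} and {\rm(P2)}, the conclusion of Theorem \ref{th:limit}
{\rm(iii)} holds, and $\overline R\le\FI(f)/4$.
\end{lemma}
{\bf Proof.}
We use the decoupling argument of approximate error correction (\cite{sw}).
For a finite grid $h_1,\dots,h_m$, consider the unit vectors
\[
m^{-1/2}\sum_i|i\rangle\otimes\Psi_{h_i},\qquad
m^{-1/2}\sum_i|i\rangle\otimes\psi_{h_i}\otimes\Psi_0 .
\]
By (P2), their reduced states on the index space and the auxiliary space are at
trace distance $o(1)$. Uhlmann's theorem gives partial isometries
$E_n:{\cal H}^{\otimes n}\to L^2(\R)\otimes{\cal H}^{\otimes n}$ with
\[
E_n\Psi_h-\psi_h\otimes\Psi_0\to0,\qquad
E_n^\dagger(\psi_h\otimes\Psi_0)-\Psi_h\to0
\]
on the grid. By (P1), $\|\Psi_h-\Psi_{h'}\|\to\|\psi_h-\psi_{h'}\|$ uniformly
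on $[-K,K]^2$. So, if the grid is refined slowly enough, both limits are uniform
in $|h|\le K$.

Let $\Lambda_n$ apply $E_n$ and discard ${\cal H}^{\otimes n}$. Let
$\Lambda_n'$ append $\rho_\theta^{\otimes n}$ and apply $E_n^\dagger$. Complete
both maps arbitrarily to channels. These have the required properties.

The observable $Q=-i\,d/dx$ has MSE
$\|(Q-h)\psi_h\|^2=\|\gamma'\|^2=\FI(f)/4$. Measure $Q$ after $\Lambda_n$, and
truncate the outcome to $[-K,K]$. Truncation does not increase the loss and
makes it bounded. So the MSE for $h$ is at most $\FI(f)/4+o(1)$, uniformly in
$|h|\le K$.\qed

\subsection{Proof of Theorem \ref{th:risk}}\label{sec:proofrisk}

\subsubsection*{Achievability}

For $\alpha<2$, use Lemma \ref{lem:channel}. Let $\alpha=2$, and put
$W^+=\lambda^{-1}W_0^\dagger$. Since $W_0^\dagger\xi_1$ is hermitian, so is
\[
L=\xi_1W^++(\xi_1W^+)^\dagger-(W^+)^\dagger W_0^\dagger\xi_1W^+ .
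\]
Its norm is bounded in $n$, and $LW_0=\xi_1$. Locally uniformly in $h$,
\[
\sqrt n\,\tr(\rho_{n,h}-\rho_\theta)L
=2\,{\rm Re}\langle\xi_1,\xi_h\rangle+o(1)\to4\kappa h,\qquad
\tr\rho_{n,h}L^2\to2\kappa .
\]
Measure $L$ on each sample, and let $\bar L$ be the mean of the outcomes. The
estimator $\sqrt n(\bar L-\tr\rho_\theta L)/(4\kappa)$ of $h$ shows that
\begin{equation}\label{eq:normal}
\overline R\le\overline R^\ad\le1/(8\kappa)=\FI(f)/4 .
\end{equation}

\subsubsection*{The lower bound}

Only (P1) is used here. Suppose that $\underline R\le R_0<\infty$. By a
diagonal choice there are $K_j\to\infty$, $n=n_j\to\infty$, and estimators
$M_j$ of $h$ with values in $[-K_j,K_j]$, whose MSE on $|h|\le K_j$ is at most
$R_0+o(1)$. We take $n_j$ so large that
\begin{equation}\label{eq:uniform}
\langle W_h,W_{h'}\rangle^l-e^{t\eta(h'-h)}\to0
\end{equation}
uniformly in $|h|,|h'|\le K_j$, $0\le t\le1$, and integers $l\ge0$ with
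$|l-tn|\le m_n+2$. By Naimark's theorem, $M_j$ comes from a bounded
self-adjoint operator $T_j$ on a larger space, and its MSE is
$\|(T_j-h)\Psi_h\|^2$.

The next lemma is a difference inequality with many test points, of the kind
used in \cite{tm,lutsang}. We keep its remainder, which is needed for Theorem
\ref{th:gap}. Let ${\rm Av}$ denote the average over $|v|\le K_j/2$.

\begin{lemma}\label{lem:difference}
For every real trigonometric polynomial $p(x)=\sum_up_ue^{iux}$ with real
frequencies $u$,
\[
\limsup_j{\rm Av}\Big\|(T_j-v)\Psi_v+i\sum_up_u\Psi_{v+u}\Big\|^2
\le R_0-\tfrac14\FI(f)+\|\gamma'-p\gamma\|^2 .
\]
\end{lemma}
{\bf Proof.}
Expand the square. The two diagonal terms give at most
$R_0+\|p\gamma\|^2+o(1)$. The cross term is
\[
2\,{\rm Im}\sum_u\bar p_u\Big\{\tau(u)+\frac u2\phi(-u)\Big\}+o(1),\qquad
\tau(u)={\rm Av}\,\langle\Psi_{v+u},(T_j-v-\tfrac u2)\Psi_v\rangle .
\]
The integrand of $\tau(u)$ is bounded. Shifting $v$ by $u$ gives
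$\overline{\tau(-u)}=\tau(u)+O(1/K_j)$. As $p_{-u}=\bar p_u$, the imaginary
part of $\sum_u\bar p_u\tau(u)$ tends to zero. What remains is
\[
{\rm Im}\sum_uu\bar p_u\phi(-u)=\int p'f=-2\int p\gamma\gamma' .
\]
Completing the square proves the lemma.\qed

Such polynomials are dense in the real space $L^2(f\,dx)$, so
$\|\gamma'-p\gamma\|$ can be made arbitrarily small. Hence
$R_0\ge\FI(f)/4$, and Theorem \ref{th:risk} is proved.\qed

\subsection{Proof of Theorem \ref{th:gap}}

The case $\alpha=2$ follows from (\ref{eq:normal}). For $\alpha<2$, we first
show that an optimal estimator must act on the model as $Q$ does. We then show
that an adaptive estimator cannot act in this way.

\subsubsection*{Rigidity of optimal estimators}

Suppose that $R_0=\FI(f)/4$ in Section \ref{sec:proofrisk}. In the Hilbert
space of vector valued functions of $v$, with squared norm
${\rm Av}\|\cdot\|^2$, put
\[
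\Phi_{j,h}(v)=\Psi_{v+h},\qquad\tilde T_j(v)=T_j-v .
\]
Shifting $v$ by a fixed $h$ changes the average in Lemma \ref{lem:difference}
by $O(1/K_j)$. So, for all $h,h'$ and $p$,
\begin{equation}\label{eq:efficient}
\begin{gathered}
\langle\Phi_{j,h},\Phi_{j,h'}\rangle\to\phi(h'-h),\\
\limsup_j\Big\|(\tilde T_j-h)\Phi_{j,h}+i\sum_up_u\Phi_{j,h+u}\Big\|
\le\|\gamma'-p\gamma\| .
\end{gathered}
\end{equation}
Fix a free ultrafilter, and let $\cal K$ be the ultraproduct of these Hilbert
spaces. Its elements are classes of bounded sequences of vectors, and its inner
product is the limit of inner products along the ultrafilter. The sequences
$(e^{ik\tilde T_j})_j$ define a unitary group $U(k)$ on $\cal K$. Identifying
$(\Phi_{j,h})_j$ with $\psi_h$, we regard $L^2(\Omega)$ as a subspace of
$\cal K$.

\begin{lemma}\label{lem:rigid}
If (\ref{eq:efficient}) holds, then $U(k)w=w(\cdot+k)$ whenever $w$ and
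$w(\cdot+k)$ both belong to $L^2(\Omega)\subset L^2(\R)$.
\end{lemma}
{\bf Proof.}
By (\ref{eq:efficient}), $\|\tilde T_j\Phi_{j,h}\|$ is bounded in $j$. So
$L^2(\Omega)$ lies in the closed invariant subspace on which $U$ is strongly
continuous. Let $T$ be the self-adjoint generator of $U$ there. For any vectors
$\Phi,\Xi$,
\[
\|(e^{ik\tilde T_j}-1)\Phi-ik\,\Xi\|\le
|k|\,\|\tilde T_j\Phi-\Xi\|+\tfrac12k^2\|\tilde T_j\Xi\| .
\]
Take $\Phi=\Phi_{j,h}$ and $\Xi=h\Phi_{j,h}-i\sum_up_u\Phi_{j,h+u}$. The latter
represents $(h-ip)\psi_h$, which is at distance $\|\gamma'-p\gamma\|$ from
$Q\psi_h$. Therefore
\[
\limsup_{k\to0}\|(ik)^{-1}(U(k)-1)\psi_h-Q\psi_h\|\le2\|\gamma'-p\gamma\| .
\]
Since $p$ is arbitrary, $T\psi_h=Q\psi_h$.

As $T$ is closed, $T=Q$ on the $H^1$ closure of the span of the $\psi_h$. This
closure contains $C_c^\infty(\Omega)$. Indeed, such a function is $\chi\gamma$
with $\chi\in C_c^\infty(\Omega)$, and there are trigonometric polynomials
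$p_m$ with $p_m\to\chi$ and $p_m'\to\chi'$ boundedly and pointwise.

Let $w$ and $w(\cdot+k)$ be in $C_c^\infty(\Omega)$. Since $\Omega$ is an
interval, so is $w(\cdot+s)$ for $s$ between $0$ and $k$. Thus
$s\mapsto U(k-s)w(\cdot+s)$ has derivative zero, and $U(k)w=w(\cdot+k)$. The
general case follows by density.\qed

\subsubsection*{Adaptive estimators are not optimal}

\begin{lemma}\label{lem:gap}
If {\rm(P1)} holds with $\alpha<2$, then $\underline R^\ad>\FI(f)/4$.
\end{lemma}
{\bf Proof.}
Suppose not. Then the estimators $M_j$ above can be taken adaptive, with
$R_0=\FI(f)/4$. Replacing $h$ by $-h$ if necessary, we assume $\nu_+>0$. A
translation of $f$ only changes the phases of the $W_h$. So we may also assume
that $\Omega$ is $\R$ or $(0,\infty)$.

\smallskip\noindent
{\bf Step 1 (finishing the procedure twice).}
We use the fact that classical data can be copied, as in the method of
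symmetric extensions (\cite{dps}). Fix $0<t<1$. Take a block $0$ of
$\lceil(1-t)n\rceil+m_n$ samples, and blocks $1$ and $2$ of $\lceil tn\rceil$
samples each. Run $M_j$ on block $0$ until it stops or has used at least
$(1-t)n$ samples. Then copy its data and finish the procedure twice, once on
block $1$ and once on block $2$.

This is a POVM with values in $\R^2$. Its Naimark dilation gives commuting
operators $T_j^{(1)},T_j^{(2)}$. The $i$-th marginal is a POVM on blocks $0$
and $i$ only, with the same MSE as $M_j$. Hence Lemma \ref{lem:difference}
applies to $T_j^{(i)}$, and the norm in that lemma does not depend on the state
of the remaining block.

Form $\cal K$ as before. The operators $T_j^{(i)}-v$ give commuting unitary
groups $U_1,U_2$. Let $Y_0,Y_1,Y_2$ be independent with densities
$f_{1-t},f_t,f_t$, and let $\cal L$ be the $L^2$ space of their joint law. We
embed $\cal L$ in $\cal K$ by identifying $e^{i(h_0Y_0+h_1Y_1+h_2Y_2)}$ with
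the product vector in which block $i$ has parameter $v+h_i$. This is isometric
by (\ref{eq:uniform}). Put
\[
X_i=Y_0+Y_i\quad(i=1,2),\qquad S=Y_0+Y_1+Y_2 .
\]
Apply Lemma \ref{lem:rigid} for each fixed $h_2$, and take linear combinations
and limits. We obtain
\begin{equation}\label{eq:U}
U_1(k)\,\zeta(X_1,Y_2)=\zeta(X_1+k,Y_2)\frac{\gamma(X_1+k)}{\gamma(X_1)}
\end{equation}
for every square integrable $\zeta$ such that $\zeta(x,\cdot)\gamma(x)=0$ for
$x\notin\Omega+k$. The same holds with $1$ and $2$ exchanged.

For a real continuous $\chi$ with compact support, let
\[
N_t(k)=\|(U_1(k)-U_2(k))\chi(S)\|^2 .
\]
Commutativity gives $U_1(k)-U_2(k)=-U_1(k)U_2(k)(U_1(-k)-U_2(-k))$. Hence
\begin{equation}\label{eq:symmetry}
N_t(k)=N_t(-k)\qquad\mbox{for all }t,\ k,\ \chi .
\end{equation}
We show that this is impossible. In Steps 2--4, $\Omega=\R$.

\smallskip\noindent
{\bf Step 2 (the limit $t\to0$).}
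For $x\in\Omega$, define $e_x\in L^2(\nu)$ by
\[
e_x(y)=\frac{\gamma(x-y)}{\gamma(x)}-1 .
\]
We have $|e_x(y)|\le C\min(1,|y|)$ locally uniformly in $x$, so $x\mapsto e_x$
is continuous. Use (\ref{eq:U}), and take $x=S+k$ as an integration variable in
place of $Y_0$. This gives
\begin{equation}\label{eq:N}
N_t(k)=\int\chi(x)^2\,
\E\big[f_{1-t}(x-k-Y_1-Y_2)\{D(Y_1)-D(Y_2)\}^2\big]dx,
\end{equation}
where $D(y)=\gamma(x-y)/\gamma(x-k-y)-\gamma(x)/\gamma(x-k)$. Note that
\begin{equation}\label{eq:D}
f(x-k-y)D(y)^2=f(x)\{e_x(y)-e_{x-k}(y)\}^2 .
\end{equation}
Expand the square in (\ref{eq:N}). Since $f_{1-t}*f_t=f$, each diagonal term is
the expectation of (\ref{eq:D}) at $y=Y_1$. By (F3), it equals
$tf(x)\|e_x-e_{x-k}\|_\nu^2+o(t)$, and it is $O(t)$ uniformly on the support of
$\chi$.

The cross term is $o(t)$. To see this, split $D$ at $|y|=L$. By Schwarz's
inequality and (F3), the terms which contain $D1_{|y|>L}$ are at most
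$Ct(\int_{|y|>L}\nu)^{1/2}+o(t)$. The other term is at most
$C_L\{\E\min(1,|Y_1|)\}^2$. This is $o(t)$, by (F3) and the inequality
\[
\E\min(1,|Y_1|)\le(\E Y_1^21_{|Y_1|\le\epsilon})^{1/2}
+\Pr(|Y_1|>\epsilon)
\]
with $\epsilon$ arbitrarily small. Letting $L\to\infty$, we conclude that
\[
\lim_{t\to0}\frac{N_t(k)}{2t}=\int\chi(x)^2f(x)\|e_x-e_{x-k}\|_\nu^2\,dx .
\]
Since $\chi$ is arbitrary, (\ref{eq:symmetry}) yields
\begin{equation}\label{eq:periodic}
\|e_x-e_{x-k}\|_\nu=\|e_x-e_{x+k}\|_\nu\qquad\mbox{for all }x,k .
\end{equation}

\smallskip\noindent
{\bf Step 3 (the limit $x\to+\infty$).}
We claim that
\begin{equation}\label{eq:escape}
\sqrt{\nu(y)}\,e_x(y)-\gamma(x-y)\to0\quad\mbox{in }L^2(dy).
\end{equation}
On $|y|\le x/2$, (F2) gives $|e_x(y)|\le C\min(1,|y|)$ for large $x$, and
$e_x(y)\to0$ pointwise. So both terms tend to zero in $L^2$ on this region. On
$|y|>x/2$, the difference is
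\[
\gamma(x-y)\big\{\sqrt{\nu(y)/f(x)}-1\big\}-\sqrt{\nu(y)} .
\]
The last term tends to zero in $L^2$. The ratio $\nu(y)/f(x)$ is bounded on
this region, and tends to $1$ for fixed $x-y$. Dominated convergence proves
(\ref{eq:escape}).

Let $B(u)=\int\gamma(x)\gamma(x+u)dx$. By (\ref{eq:escape}), as $x\to+\infty$,
\[
\|e_x\|_\nu\to1,\qquad e_x\to0\mbox{ weakly},\qquad
\|e_x-e_{x+k}\|_\nu^2\to2-2B(k).
\]
By (\ref{eq:periodic}), the last quantity has period $k$ in $x$. So it equals
$2-2B(k)$ for every $x$. Letting $k\to\infty$ gives $\|e_x\|_\nu^2+1=2$.
Therefore
\[
\langle e_x,e_{x+u}\rangle_\nu=B(u)\qquad\mbox{for all }x,u .
\]
Multiply by $\gamma(x)\gamma(x+u)$ and integrate over $x$. Fubini's theorem
applies because $\|\gamma(\cdot-y)-\gamma\|^2\le C\min(1,y^2)$. We get
\[
\int\{2B(u)-B(u+y)-B(u-y)\}\nu(y)dy=B(u)^2 .
\]
Let $q=|\hat\gamma|^2$, where $\hat\gamma$ is the unitary Fourier transform of
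$\gamma$. It is an even probability density with finite variance, and its
characteristic function is $B$. Since
$\int(1-\cos sy)\nu(y)dy=\kappa|s|^\alpha$, the last equation says that
\begin{equation}\label{eq:q}
2\kappa|s|^\alpha q(s)=(q*q)(s)\qquad\mbox{for almost every }s .
\end{equation}

\smallskip\noindent
{\bf Step 4 (equation (\ref{eq:q}) is false).}
Let $\alpha\ge1$, and put $q_1=\min(q,1)$. The function $q_1*q_1$ is
continuous, and it is positive at $0$ because $q_1$ is even. So (\ref{eq:q})
gives $q(s)\ge c|s|^{-\alpha}$ near $0$, which is not integrable.

Let $\alpha<1$. By Plancherel's theorem and Schwarz's inequality,
\[
e^{-\kappa|h|^\alpha}=|\phi(h)|\le\int\sqrt{q(s)q(s-h)}\,ds
\le2\Big(\int_{|s|\ge|h|/2}q\Big)^{1/2}.
\]
Hence $\int e^{\epsilon|s|}q(s)ds=\infty$ for every $\epsilon>0$. We use a
truncated weight, an idea from the study of convolution tails (\cite{fk}).
Choose $L$ so that $w(s)=e^{\epsilon\min(|s|,L)}$ satisfies $\int wq=2$. Since
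$w(s+s')\le w(s)w(s')$, equation (\ref{eq:q}) gives
$2\kappa\int|s|^\alpha wq\le4$. On the other hand, the region
$|s|>1/(2\epsilon)$ alone gives
\[
\int|s|^\alpha wq\ge(2\epsilon)^{-\alpha}(2-\sqrt e).
\]
This is a contradiction for small $\epsilon$.

\smallskip\noindent
{\bf Step 5 (the case $\Omega=(0,\infty)$).}
Now all $Y_i$ are positive. Let $0<\epsilon<1$, and take $\chi\ne0$ supported
in $(1+\epsilon,1+2\epsilon)$. For $k=-1$, formula (\ref{eq:U}) applies to
$\chi(S)$. So (\ref{eq:N}), (\ref{eq:D}) and (F3) give
\begin{equation}\label{eq:minus}
\limsup_{t\to0}\frac{N_t(-1)}t\le4\int\chi^2f\,\|e_x-e_{x+1}\|_\nu^2\,dx
\le C\int\chi^2f,
\end{equation}
with $C$ independent of $\epsilon$.

For $k=1$, let $P$ project $\cal K$ onto the elements of $\cal L$ supported on
the event $\{\epsilon/2<Y_1\le\epsilon,\ Y_2\le\epsilon\}$. The first marginal
POVM does not involve block $2$. So, by (\ref{eq:uniform}), the compression of
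$U_1(1)$ to $\cal L$ acts as the identity on the tensor factor of $Y_2$. Thus
\[
PU_1(1)\chi(S)=PU_1(1)\big(\chi(S)1_{Y_2\le\epsilon}\big).
\]
The function in parentheses vanishes unless $X_1>1$, so (\ref{eq:U}) applies to
it. The same holds for $U_2$. Hence $N_t(1)$ is at least the right hand side of
(\ref{eq:N}), with the expectation restricted to the above event. As $t\to0$,
$Y_2\to0$ in probability and $f_{1-t}\to f$ uniformly. By (F3) and Fatou's
lemma,
\[
\liminf_{t\to0}\frac{N_t(1)}t\ge\int\chi(x)^2f(x)
\int_{\epsilon/2}^\epsilon\{e_x(y)-e_{x-1}(y)\}^2\nu(y)\,dy\,dx .
\]
In this range $0<x-1-y\le\frac34(x-1)$. So, as $\epsilon\to0$, (F4) gives
$e_{x-1}(y)\to-1$ uniformly, while $e_x(y)\to0$ uniformly. Since
$\int_{\epsilon/2}^\epsilon\nu\to\infty$, this contradicts
(\ref{eq:symmetry}) and (\ref{eq:minus}).\qed

\subsubsection*{Adaptive estimators reach the rate}

We adapt the testing method of Le Cam and Birg\'e (\cite{lecam,birge}). Let
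$d=\sqrt{2(1-F)}$ be the Bures distance.

\begin{lemma}\label{lem:rate}
Let $\Theta_n$ be compact intervals of length $|\Theta_n|\ge1/c_n$, and let
$C\ge1$ and $\beta>0$. Suppose that, for large $n$ and
$1/c_n\le\delta\le|\Theta_n|$, there is $\omega=\omega_n(\delta)$ with
$n\omega^2\ge(c_n\delta)^\beta/C$ such that, on $\Theta_n$,
\[
d(\rho_\theta,\rho_{\theta'})\ge\omega\ \mbox{ if }|\theta-\theta'|\ge\delta,
\qquad
d(\rho_\theta,\rho_{\theta'})\le\omega/4\
\mbox{ if }|\theta-\theta'|\le\delta/C .
\]
Then, for every $\epsilon>0$ and large $n$, there is an estimator
$\tilde\theta$ which measures at most $\epsilon n$ samples one at a time, and
for which $\sup_{\theta\in\Theta_n}\E_\theta|c_n(\tilde\theta-\theta)|^4$ is
bounded by a constant depending only on $C,\beta,\epsilon$.
\end{lemma}
{\bf Proof.}
Put $\delta_j=(4/3)^j/c_n$. Start with an interval of length $4\delta_N$
containing $\Theta_n$, where $N\ge0$ is minimal. At stage $j=N,\dots,0$ we have
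an interval of length $4\delta_j$, and discard one of its two outer quarters.
If one of them misses $\Theta_n$, we discard it. Otherwise, take a
$\delta_j/C$-net of at most $C+1$ points in the part of $\Theta_n$ in each.
Write $\omega=\omega_n(\delta_j)$.

The Bures distance is the supremum, over POVMs, of the Hellinger distance
$\|\sqrt p-\sqrt{p'}\|_2$ of the outcome laws (\cite{fc}). For each pair of a
left and a right net point, choose a POVM whose two outcome laws are at
distance at least $3\omega/4$. The Hellinger balls of radius $\omega/4$ about
these laws are convex, and at distance at least $\omega/4$. By the testing
theorem for convex sets (\cite{lecam,birge}), $l$ samples give a test between
the balls with both errors at most $e^{-l\omega^2/32}$. Use
\[
l=l_j=\lfloor\epsilon'n(4/3)^{-j\beta/2}\rfloor
\]
fresh samples for each pair. If some left point wins all its tests, discard the
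right quarter. Otherwise discard the left quarter.

For a suitable $\epsilon'=\epsilon'(C,\beta,\epsilon)$, at most $\epsilon n$
samples are used in total. Since $\omega^2\le2$, we have
$(4/3)^{j\beta}\le2Cn$, so all $l_j$ are large for large $n$. Thus
$l_j\omega^2\ge\epsilon'(4/3)^{j\beta/2}/(2C)$.

The true value can be discarded at stage $j$ only if its nearest net point
loses a test. This has probability at most $(C+1)e^{-l_j\omega^2/32}$. In that
case the midpoint $\tilde\theta$ of the final interval has error at most
$4\delta_j$. If the true value is never discarded, the error is at most
$4\delta_0$. Summing over $j$ proves the lemma.\qed

At a homogeneous point, take $\Theta_n=[\theta-K/c_n,\theta+K/c_n]$ with
$K\ge1$, $\beta=\alpha$, and $n\omega^2=\kappa(c_n\delta)^\alpha$. By Theorem
\ref{th:limit} (ii), the assumptions of Lemma \ref{lem:rate} hold with $C$
independent of $K$. Hence $\overline R^\ad<\infty$. With Lemma \ref{lem:gap},
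this proves Theorem \ref{th:gap}.\qed

\subsection{Proof of Theorem \ref{th:shift}}

We use the following facts on domains of attraction (\cite{feller,bgt}). First,
$n\{g(h/c_n)e^{-ih\ell_n/c_n}-1\}\to\eta(h)$ locally uniformly. Second, $c_n$
is regularly varying with index $1/\alpha$. Third, $1-|g(\theta)|^2$ is
regularly varying at $0$ with index $\alpha$, and has the same order as
$s(\theta)=\int\min(1,\theta^2x^2)\mu(dx)$.

By shifting, we may assume that $0$ is interior to $\Theta_0$. At $\theta=0$,
the purifications $W_h=e^{ih(H-\ell_n)/c_n}\sqrt\rho$ satisfy (P1). So (i)
follows from Lemmas \ref{lem:difference} and \ref{lem:gap}.

\subsubsection*{Sufficiency in (ii)}

For a state $\sigma$ and a unitary $U$, H\"older's inequality gives
\begin{align}
\|\sqrt\sigma(U-\tr\sigma U)\sqrt\sigma\|_1^2
&\le\|\sigma^{1/4}(U-\tr\sigma U)\sigma^{1/4}\|_2^2\nonumber\\
&=\tr\sqrt\sigma U\sqrt\sigma U^\dagger-|\tr\sigma U|^2 .\label{eq:holder}
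\end{align}
Take $\sigma=\rho^{\otimes n}$ and $U=(e^{i\theta H})^{\otimes n}$ with
$\theta=(h'-h)/c_n$. The right hand side is $A(\theta)^n-|g(\theta)|^{2n}$,
which tends to zero by (\ref{eq:criterion}). Thus (P2) holds.

Uhlmann's theorem and H\"older's inequality also give
$|g(\theta)|^2\le F(\rho,\rho_\theta)^2\le A(\theta)$. So
$d(\rho,\rho_\theta)^2\sim1-|g(\theta)|^2$. The function $d(\rho,\rho_\theta)$
is continuous and positive for $0<\theta\le|\Theta_0|$. By Potter's bounds
(\cite{bgt}), Lemma \ref{lem:rate} applies on $\Theta_0$ with $\beta=\alpha/2$
and $\omega=\min_{\delta\le\theta\le|\Theta_0|}d(\rho,\rho_\theta)$.

Compute $\tilde\theta$ from $\lfloor\epsilon n\rfloor$ samples. Apply
$e^{-i\tilde\theta H}$ to the other $n'$ samples, and estimate
$h=c_{n'}(\theta-\tilde\theta)$ by the truncated estimator of Lemma
\ref{lem:channel}. If $|h|\le K$, its MSE is at most $\FI(f)/4+o(1)$. If
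$|h|>K$, its error is at most $2|h|$. By the fourth moment bound, the latter
case contributes at most $C_\epsilon/K^2$. Hence
\[
\limsup_nc_n^2V_n\le(1-\epsilon)^{-2/\alpha}\{\FI(f)/4+C_\epsilon/K^2\}.
\]
Let $K\to\infty$, and then $\epsilon\to0$.

\subsubsection*{Necessity in (ii)}

Suppose that $c_n^2V_n\to\FI(f)/4$. Given $\theta_j\downarrow0$, choose $n_j$
with $c_{n_j}\theta_j\to1$, and let $K_j\to\infty$ slowly enough for
(\ref{eq:uniform}) to hold. Then Lemma \ref{lem:rigid} applies to
asymptotically minimax estimators. We take their Naimark dilations to act on
the samples and an ancilla only.

Right multiplication by $(e^{-i\theta_jH})^{\otimes n_j}$ defines a unitary $Z$
on $\cal K$ which commutes with $U(k)$. The matrix element
$\langle\psi_h,Z\psi_{h'}\rangle$ depends only on $h'-h$. So the compression of
$Z$ to $L^2(\Omega)$ is multiplication by a bounded function $z$. By Lemma
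\ref{lem:rigid}, $\int z|w|^2=\int z|w(\cdot+k)|^2$ whenever $w$ and
$w(\cdot+k)$ lie in $L^2(\Omega)$. Hence $z$ is constant, and
\[
\lim_jA(\theta_j)^{n_j}=|\langle\psi_0,Z\psi_1\rangle|
=|\phi(1)|\,|\langle\psi_0,Z\psi_0\rangle|
=e^{-\kappa}\lim_j|g(\theta_j)|^{n_j}=e^{-2\kappa}.
\]
This holds along every free ultrafilter, and so as an ordinary limit. Thus
$n_j(1-A(\theta_j))$ and $n_j(1-|g(\theta_j)|^2)$ both tend to $2\kappa$. Since
$A$ and $|g|$ are even, (\ref{eq:criterion}) follows.

\subsubsection*{Proof of (iii)}

Put $Y=(e^{i\theta H}-I)/\sqrt{s(\theta)}$ and
$Y_{ij}=\langle i|Y|j\rangle$. Writing $s(\theta)$ as an integral of the tails
of $\mu$, we get
\[
\|Y|j\rangle\|^2=\|Y^\dagger|j\rangle\|^2\le4C_j .
\]
For $\varphi$ in the domain of $H$,
$|\langle\varphi|Y|j\rangle|\le|\theta|\,\|H\varphi\|/\sqrt{s(\theta)}\to0$ as
$\theta\to0$, because $\alpha<2$. So $Y|j\rangle\to0$ weakly, and likewise
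$Y^\dagger|j\rangle\to0$ weakly.

The norm $\|\rho^{1/4}(e^{i\theta H}-c)\rho^{1/4}\|_2$ is smallest at
$c=g(\theta)$. Comparing with $c=1$ and using the equality in
(\ref{eq:holder}), we obtain
\begin{align*}
0\le\frac{A(\theta)-|g(\theta)|^2}{s(\theta)}
&\le\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,|Y_{ij}|^2\\
&\le\sum_j\lambda_j\sum_i\min\big(1,\sqrt{\lambda_i/\lambda_j}\big)
(|Y_{ij}|^2+|Y_{ji}|^2).
\end{align*}
Each inner sum is at most $8C_j$. It tends to zero, because the operator
$\min(1,\sqrt{\rho/\lambda_j})$ is compact. Dominated convergence proves
(\ref{eq:criterion}).\qed

\section{Discussions}\label{sec:discuss}

For models of constant finite rank, we have determined the optimal asymptotic
MSE at almost every point where the difference quantities converge. The SLD
bound is the normal case of a formula which holds for all stable laws. The
other cases differ from it in two ways. The mixedness of the states disappears
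in the limit, and collective measurements become necessary. The proof of Lemma
\ref{lem:gap} shows that an optimal procedure cannot be restricted to groups of
$o(n)$ samples with classical memory.

Several problems remain. We have not computed $R^\ad$, and our proof gives no
numerical value for the gap. We do not know whether the gap persists for
separable measurements, or for local protocols which return to the same sample.
Isolated singularities, such as the corners of the Gaussian submodels in
\cite{tm}, belong to the exceptional null set of Theorem \ref{th:limit} and
need a separate treatment, as do points where the rank changes
(\cite{seveso}). Finally, for infinite rank the exact risk is open when
(\ref{eq:criterion}) fails.

\end{document}
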